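\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\bf Knowledge without Leaders:\\ Self-Repair in Adaptively Synchronized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a synchronizing network can retain its own dynamic parameters when every node, sooner or later, loses them. The $n$ nodes are linearly parameterized, are coupled through an undirected graph, and exchange no parameter values. A fault overwrites all the variables of a node without notice. We assume a bounded invariant region, the usual contraction condition for synchronization, and persistently exciting node dynamics. We give a local adaptation law under which any parameter on a grid of mesh $\delta$ is held by a majority of the nodes forever, provided that each time window of length $T=O(\delta^{-3})$ contains at most $\rho n$ faults, with $\rho<1/2$ fixed. The fraction $1/2$ is optimal. On graphs with fixed spectral bounds $T$ does not depend on $n$, so under random faults at a small constant rate per node the parameter survives for a time exponential in $n$. Some discretization is unavoidable: a Lipschitz network with compact state space can protect at most $e^{O(T)}$ values against one single-node fault every $T$ time units. For a fixed network, a law using a common clock protects $e^{\Omega(T)}$ values.
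\end{abstract}

\section{Introduction}

Coupled systems can share their dynamics as well as their trajectories. Wang and Slotine~\cite{ws04,ws06} showed that a node which does not know the parameters of the common dynamics can learn them from its coupling forces, if the motion is rich enough. A network can therefore train newcomers and repair members whose parameters were lost. The repair depends on \emph{knowledge leaders}, which hold the true values and do not adapt. Later work on uncertain leaders, such as~\cite{wzc}, reaches directed graphs but again relies on an intact leader. When all nodes adapt, it is noted in~\cite{ws04} that the resulting parameters need not preserve the intended behavior. For strongly coupled scalar nodes with contracting average dynamics, Shim, Lee and Anderson~\cite{sla} recently proved that the parameters settle near the average of their initial values. Thus an error at a leader is never corrected, and without leaders an error is averaged in.

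In this paper we show that the knowledge can outlive all of its holders. Every node runs the same law, and any node may be overwritten, infinitely often and with adversarial values. No node is told when this happens. A node measures only its own state and the weighted sum of the differences from its neighbors' states. Under the boundedness, contraction and excitation assumptions of Section~\ref{sec:model}, a parameter on an arbitrarily fine grid is retained forever if each repair period contains fewer than $n/2$ faults (Theorem~\ref{th:main}). No law tolerates $\lceil n/2\rceil$ faults. For a fixed fault fraction and fixed spectral bounds, the repair period is independent of $n$. This gives an exponentially long lifetime under rare random faults (Corollary~\ref{co:random}), also for autonomous oscillators near an exciting stable limit cycle (Corollary~\ref{co:cycle}).

We then show that such knowledge has to be discrete. Whatever Lipschitz law is used on a compact state space, only finitely many values survive repeated single-node faults, and the number of bits is at most proportional to the time between faults (Theorem~\ref{th:upper}). For a fixed network with a common clock, this order is attained (Theorem~\ref{th:clock}).

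Reliable storage with unreliable digital components goes back to von Neumann, Taylor and Toom~\cite{vn,taylor,toom}, and faults that move from node to node were studied in~\cite{oy}. In those works, as in resilient consensus~\cite{leblanc} and distributed median computation~\cite{fgp,lks}, nodes communicate the values on which they vote, or their estimates of the outcome. Here these values are coefficients of nonlinear vector fields and show only through the motion. We borrow the idea that bounded pulls acting on a consensus variable select a median~\cite{fgp,lks}, and the idea of stabilizing an analog memory by discrete levels~\cite{koulakov}. It is known that perturbations of the \emph{whole} state force a memory to be discrete~\cite{mo,zx}. Theorem~\ref{th:upper} concerns faults at one node at a time, any one of which leaves a real parameter recoverable. Its volume estimate is modeled on the entropy argument of Aharonov, Ben-Or, Impagliazzo and Nisan for noisy reversible circuits~\cite{abin}.

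Section~\ref{sec:model} describes the network and the faults. Section~\ref{sec:repair} gives the law and the main theorem. Section~\ref{sec:capacity} studies how much can be stored, and Section~\ref{sec:end} concludes.

\section{Coupled Networks with Faults}\label{sec:model}

\subsection{Preliminaries}

Fix $0<\underline\lambda\le\overline\lambda$. We consider undirected graphs on $n\ge2$ nodes, with weights $k_{ij}=k_{ji}\ge0$, whose Laplacian $L$ satisfies
\begin{equation}\label{eq:graph}
\underline\lambda\le\lambda_2(L)\le\lambda_n(L)\le\overline\lambda .
\end{equation}
Each weighted degree is then at most $\overline\lambda$. Bounded-degree expanders, and complete graphs with weights proportional to $1/n$, satisfy (\ref{eq:graph}) with bounds independent of $n$.

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and a superscript $l$ denotes a coordinate. For a family $y=(y_1,\dots,y_n)$ we write
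\[
\bar y=\frac1n\sum_i y_i,\qquad \tilde y_i=y_i-\bar y,\qquad \|y\|^2=\frac1n\sum_i|y_i|^2 .
\]
The map $\sat_\beta$ clips each coordinate to $[-\beta,\beta]$.

\subsection{Synchronization and Excitation}

Node $i$ has state $x_i\in\R^m$, parameter $a_i\in\R^p$, and dynamics
\begin{equation}\label{eq:net}
\dot x_i=F(x_i,a_i,t)+Ke_i,\qquad e_i=\sum_j k_{ij}(x_j-x_i),\qquad F(x,a,t)=f(x,t)+W(x,t)a ,
\end{equation}
where $K=K^T\ge0$. Parameters range over a box, normalized to $A=[-1,1]^p$. We make three assumptions.

\begin{itemize}
\item[(A1)] \emph{Boundedness.} There is a compact convex set $\Omega$ with nonempty interior such that $\Omega^n$ is forward invariant for (\ref{eq:net}) under all continuous signals $a_i(t)\in A$. The functions $f$ and $W$ are bounded and Lipschitz on $\Omega\times[0,\infty)$.
\item[(A2)] \emph{Contraction.} There is $\gamma>0$ such that for all $x,x'\in\Omega$, $a\in A$ and $t\ge0$,
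\[
(x-x')^T\big(F(x,a,t)-F(x',a,t)-\underline\lambda K(x-x')\big)\le-\gamma|x-x'|^2 .
\]
\item[(A3)] \emph{Excitation.} There are $\tau,\alpha>0$ such that for every $(x,a,t)\in\Omega\times A\times[0,\infty)$, the solution of $\dot\xi(s)=F(\xi(s),a,s)$ with $\xi(t)=x$ satisfies
\begin{equation}\label{eq:pe}
\int_t^{t+\tau}W(\xi(s),s)^TW(\xi(s),s)\,ds\ge\alpha I .
\end{equation}
\end{itemize}
Assumption (A2) is the partial contraction condition under which identical nodes synchronize without adaptation~\cite{ws05}. The nodes themselves need not be contracting. Assumption (A3) concerns a single isolated node.

Fix also a margin $\sigma\in(0,1/2)$. By the \emph{data} we mean $f,W,K,\Omega,\underline\lambda,\overline\lambda,\gamma,\tau,\alpha,\sigma$. The letters $c$ and $C$ denote positive constants that depend only on the data and may change from line to line. In particular they do not depend on $n$.

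\subsection{Faults}

A \emph{fault} strikes one node at a time $t>0$ and replaces all its variables, including those of its adaptation law, by arbitrary values in their ranges. Several faults may occur at the same instant, and each is counted. Bounded intervals contain finitely many faults, and solutions are right-continuous. Replacing a node by an untrained one is a special case of a fault.

\section{Self-Repair in Coupled Networks}\label{sec:repair}

\subsection{Basic Results}

Let $0<\delta\le1$. The parameter to be retained is any point $a^*$ of the grid
\[
A_\delta=\delta\mathbb Z^p\cap[-1+2\sigma,1-2\sigma]^p .
\]
The law does not depend on $a^*$. Consider the continuous staircase that equals $j\delta$ on $[j\delta-\delta/4,\,j\delta+\delta/4]$ for each integer $j$ and is affine in between. Let $Q$ apply this staircase, clipped to $[-1,1]$, to each coordinate. Then $Q$ is $2$-Lipschitz, and $Q(a)=a^*$ whenever $|a-a^*|_\infty\le\delta/4$.

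Each node keeps a private \emph{record} $r_i\in A$ and runs
\begin{gather}
\dot a_i=W(x_i,t)^Te_i+B(a_i)+h_i ,\label{eq:law}\\
h_i=\sat_\beta(r_i-a_i),\qquad \dot r_i=\mu\,\sat_\beta\big(Q(a_i)-r_i\big),\label{eq:record}
\end{gather}
with constants $\beta,\mu\in(0,1]$. The first term of (\ref{eq:law}) is the law of~\cite{ws04}. The second is the barrier
\[
B(a)=M\big(\sat_{1-\sigma}(a)-a\big),\qquad M=\big(1+\overline\lambda\,{\rm diam}(\Omega)\sup|W|\big)/\sigma .
\]
It vanishes on $A'=[-1+\sigma,1-\sigma]^p$ and makes $(\Omega\times A\times A)^n$ forward invariant.

The law has three time scales. Synchronization quickly makes most of the $a_i$ nearly equal. The bounded pulls $h_i$ then move their common value toward the median of the records. Finally the records follow the rounded result, so slowly that a temporary wrong result does not spoil them. When the states agree and all $a_i=r_i=a^*$, every adaptive term vanishes.

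For $a'\in A'$, consider the Lyapunov function of~\cite{ws04}, normalized by $n$:
\[
V_{a'}=\frac1n\,x^T(L\otimes I)x+\|a-a'\|^2 .
\]
Between faults the terms $e_i^TW(x_i,t)(a_i-a')$ cancel in its derivative, which leaves
\[
\frac n2\dot V_{a'}=\sum_{i<j}k_{ij}(x_i-x_j)^T\big(F(x_i,a',t)-F(x_j,a',t)\big)-x^T(L^2\otimes K)x+\sum_i(a_i-a')^T\big(B(a_i)+h_i\big).
\]
We have $L^2\otimes K\ge\underline\lambda\,L\otimes K$. Also $(a_i-a')^TB(a_i)\le-|B(a_i)|^2/M$, since $\sat_{1-\sigma}$ is the projection onto $A'$. Hence (A2) gives
\begin{equation}\label{eq:V}
\tfrac12\dot V_{a'}\le-\gamma\underline\lambda\,\|\tilde x\|^2-\frac1M\|B(a)\|^2+\frac1n\sum_i(a_i-a')^Th_i .
\end{equation}
We measure disagreement by
\[
D^2=\|\tilde x\|^2+\|\tilde a\|^2+\dist(\bar a,A')^2\le C .
\]
The next two lemmas apply to any solution of (\ref{eq:net}) and (\ref{eq:law}) in $(\Omega\times A)^n$, with bounded measurable signals $h_i$ and faults at times $t_1\le t_2\le\cdots$.

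\begin{lemma}\label{le:D}
There is $\kappa>0$, depending only on the data, such that for all $t\ge t_0\ge0$,
\[
D(t)^2\le Ce^{-\kappa(t-t_0)}D(t_0)^2+C\int_{t_0}^te^{-\kappa(t-s)}\|h(s)\|^2ds+\frac Cn\sum_{t_0<t_j\le t}e^{-\kappa(t-t_j)} .
\]
\end{lemma}

\begin{lemma}\label{le:mean}
Let $a^*\in[-1+2\sigma,1-2\sigma]^p$. At almost every time with $\bar a^l\ne a^{*l}$,
\[
\frac d{dt}|\bar a^l-a^{*l}|\le{\rm sgn}(\bar a^l-a^{*l})\,\bar h^l+CD^2 .
\]
\end{lemma}

The proofs are in Appendices~\ref{ap:D} and~\ref{ap:mean}. The error in Lemma~\ref{le:mean} is quadratic in $D$. Pulls of size $\beta$ cause a disagreement of order $\beta$, and thus a drift of order $\beta^2$, which a majority can overcome.

\begin{theorem}\label{th:main}
Assume (\ref{eq:graph}) and (A1)--(A3). There is $\theta_0\in(0,1]$, depending only on the data, with the following property. Let $0<\rho<1/2$, $0<\eta\le(1-2\rho)/4$, $0<\theta\le\theta_0\eta^2$ and $0<\delta\le1$, and set
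\[
\beta=\theta\delta^2,\qquad\mu=\theta\delta,\qquad T=\frac3{\mu\beta}=\frac3{\theta^2\delta^3}.
\]
Let all records initially equal $a^*\in A_\delta$, with arbitrary $x_i(0)\in\Omega$ and $a_i(0)\in A$. Suppose that every interval $(t-T,t]$ contains at most $\rho n$ faults. Then the network (\ref{eq:net}), (\ref{eq:law}), (\ref{eq:record}) behaves as follows.
\begin{itemize}
\item[(i)] At every time $t$, all but at most $\eta n$ of the nodes not struck in $(t-T,t]$ satisfy $|r_i(t)-a^*|_\infty\le\delta/16$. In particular, $Q(r_i(t))=a^*$ for a strict majority of the nodes at all times.
\item[(ii)] Over every interval of length $T$, the time average of $\|\tilde x\|^2$ is at most $C/T$, and the time average of the fraction of nodes with $|a_i-a^*|_\infty>\delta/4$ is at most $\eta\delta$.
\item[(iii)] If the total number of faults is finite, then $a_i\to a^*$, $r_i\to a^*$ and $x_i-x_j\to0$ for all $i,j$.
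\end{itemize}
\end{theorem}

\pf Put $\varepsilon=\delta/16$, and take $\theta_0$ small enough that $\beta\le\varepsilon/4$. Note that $\beta/\varepsilon^2=256\,\theta$. Call a record \emph{good} if $|r_i-a^*|_\infty\le\varepsilon$. Call node $i$ \emph{misled} if $|a_i-a^*|_\infty>4\varepsilon$, so that $Q(a_i)=a^*$ when it is not misled. Let $P(t)$ be the statement that at least $(1-\rho-\eta)n$ records are good at time $t$. This number is at least $(1/2+\eta)n$.

In Steps 1--3 we fix $t$, assume $P$ on $[0,t)$, and put $t_0=\max(0,t-T)$ and $\mathcal I=(t_0,t]$.

\emph{Step 1: disagreement.} We have $\|h\|^2\le p\beta^2$ and $\beta^2T=3\delta$, and $\mathcal I$ contains fewer than $n$ faults. Integrating Lemma~\ref{le:D} gives
\begin{equation}\label{eq:intD}
\int_{\mathcal I} D^2\le C .
\end{equation}

\emph{Step 2: the vote.} Let $y^l=\max(0,|\bar a^l-a^{*l}|-3\varepsilon)$. Suppose $\bar a^l-a^{*l}>3\varepsilon$. A node with a good record and $|\tilde a_i|\le\varepsilon$ has $r_i^l-a_i^l<-\varepsilon$, hence $h_i^l=-\beta$. By Chebyshev's inequality, such nodes form a fraction at least $1/2+\eta-D^2/\varepsilon^2$. All other nodes have $h_i^l\le\beta$, so
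\[
\bar h^l\le-2\eta\beta+2\beta D^2/\varepsilon^2 .
\]
The case $\bar a^l-a^{*l}<-3\varepsilon$ is symmetric. Lemma~\ref{le:mean} now yields
\begin{equation}\label{eq:y}
\dot y^l\le-2\eta\beta+CD^2\qquad\text{whenever }y^l>0 .
\end{equation}
Moreover $0\le y^l\le2$, and a fault changes $y^l$ by at most $2/n$. Integrating (\ref{eq:y}) and using (\ref{eq:intD}), the subset of $\mathcal I$ where $y^l>0$ has measure at most $C/(\eta\beta)$.

When all the $y^l$ vanish, a misled node has $|\tilde a_i|>\varepsilon$, so the fraction of misled nodes is at most $D^2/\varepsilon^2$. Let $T_i$ be the total time in $\mathcal I$ during which node $i$ is misled. Then
\begin{equation}\label{eq:Ti}
\frac{\mu\beta}n\sum_iT_i\le\mu\beta\Big(\frac C{\eta\beta}+\frac C{\varepsilon^2}\Big)\le\frac{C\theta\delta}\eta\le\frac{\eta\varepsilon}4
\end{equation}
if $\theta_0$ is small. By Markov's inequality, at most $\eta n$ nodes have $\mu\beta T_i>\varepsilon/4$.

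\emph{Step 3: the records.} Take a node that is not struck in $\mathcal I$ and has $\mu\beta T_i\le\varepsilon/4$. Let $u=|r_i^l-a^{*l}|$. Always $\dot u\le\mu\beta$, and $\dot u=-\mu\beta$ when $u>\beta$ and the node is not misled.

Suppose $u>\beta$ throughout $[t_0,t]$. Since $u(0)=0$, this forces $t_0=t-T$, and therefore
\[
u(t)\le2-\mu\beta T+2\mu\beta T_i\le-1+\varepsilon/2<0,
\]
which is impossible. So there is a last time in $[t_0,t]$ at which $u\le\beta$. Integrating from that time gives $u(t)\le\beta+\mu\beta T_i\le\varepsilon/2$. Thus all but at most $\eta n$ of the nodes not struck in $\mathcal I$ satisfy $|r_i(t)-a^*|_\infty\le\varepsilon/2$.

\emph{Step 4: continuation.} Suppose $P$ fails at some time, and let $t$ be the infimum of such times. By Step 3, at least $(1-\rho-\eta)n$ records are within $\varepsilon/2$ of $a^*$ at time $t$. By right-continuity, $P$ holds at $t$ and for a while afterwards, a contradiction. Hence Steps 1--3 apply at all times. Step 3 gives (i), while (\ref{eq:intD}) and (\ref{eq:Ti}) give (ii).

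\emph{Step 5: exact recovery.} After the last fault, Lemma~\ref{le:D} gives $D^2\le C\beta^2$ eventually. For small $\theta_0$ the right side of (\ref{eq:y}) is then at most $-\eta\beta$. So all the $y^l$ vanish from some time $t'$ on, and from then on the fraction of misled nodes is at most $D^2/\varepsilon^2$.

Let $u_i=r_i-a^*$. For scalars $u$ and $|h|\le\beta$ one has $uh\le u\sat_\beta(u)+h^2/2$, as is seen by separating the cases $|u|\le\beta$ and $|u|>\beta$. Since $(r_i-a_i)^Th_i\ge|h_i|^2$, it follows that
\begin{equation}\label{eq:cross}
(a_i-a^*)^Th_i\le u_i^T\sat_\beta(u_i)-\tfrac12|h_i|^2 .
\end{equation}
The derivative of $|u_i|^2/\mu$ equals $-2u_i^T\sat_\beta(u_i)$ if node $i$ is not misled, and exceeds this value by at most $8p\beta$ otherwise. By (\ref{eq:V}) and (\ref{eq:cross}), the function $U=\frac12V_{a^*}+\|u\|^2/\mu$ satisfies, after time $t'$,
\[
\dot U\le-\tfrac12\|h\|^2-\frac1n\sum_iu_i^T\sat_\beta(u_i)+C\theta D^2 .
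\]
Lemma~\ref{le:D} gives $\int_{t'}^tD^2\le C+C\int_{t'}^t\|h\|^2$. For small $\theta_0$, the last term is therefore absorbed by the first upon integration. Since $U\ge0$, the functions $\|h\|^2$, $u_i^T\sat_\beta(u_i)$ and $D^2$ are integrable on $[t',\infty)$. They are Lipschitz in time, so they tend to zero by Barbalat's lemma~\cite{sl}. This proves (iii). \epf

\noindent{\it Remarks}:

$\bullet$ The fraction $1/2$ is optimal for every law. Given two states of the network, overwrite the first $\lceil n/2\rceil$ nodes of the first with their values in the second. Overwrite the remaining $\lfloor n/2\rfloor$ nodes of the second with their values in the first. The results coincide, so not even one bit survives $\lceil n/2\rceil$ simultaneous faults. On the other hand, for $n\ge3$ the theorem allows $\rho n=\lceil n/2\rceil-1$ and $\eta=1/(4n)$. In that case every node left alone for time $T$ has a good record.

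$\bullet$ A fault may also rewire the links of the struck node, provided (\ref{eq:graph}) and (A1) continue to hold. Only Lemma~\ref{le:D} is affected, and this case is covered in Appendix~\ref{ap:D}. The parameter can thus survive the repeated replacement of all nodes and all links.

$\bullet$ The law without leaders and without records does not undo even one fault. Indeed, if $W$ depends only on $t$ and $\dot a_i=W^Te_i$, then $\bar a$ is constant between faults.

\medskip
\noindent{\bf Example 1.} Take the FitzHugh--Nagumo neurons used in~\cite{ws04}, with a known stimulus of amplitude $\iota$:
\[
\dot v=v(b_1-v)(v-1)-w+b_2+\iota\sin t,\qquad \dot w=-b_3w+b_4v .
\]
They are coupled through $v$, so $K={\rm diag}(1,0)$. As in~\cite{ws04}, adaptation uses both components of $e_i$. Let $b$ range over a compact box in $(0,\infty)^4$, which we rescale to $A$.

Assumption (A1) holds on the rectangle $|v|\le R$, $|w|\le R\max(b_4/b_3)$ for large $R$. The slope of the cubic is at most $(b_1^2-b_1+1)/3$, so (A2) holds if, throughout the box,
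\[
\underline\lambda>\frac{b_1^2-b_1+1}3+\frac{(b_4-1)^2}{4b_3}.
\]
Before rescaling, the rows of $W$ are $(v^2-v,1,0,0)$ and $(0,0,-w,v)$. Suppose $W$ annihilates a fixed nonzero vector along a solution on some interval. Then $v$ is constant there, or $w$ is a constant multiple of $v$. In both cases the second equation shows that $v$ and $w$ are finite sums of real exponentials. If $\iota\ne0$, this contradicts the first equation. By compactness and periodicity in $t$, (A3) then holds, and Theorem~\ref{th:main} applies however weak the stimulus is. If $\iota=0$, the same argument shows that the integral in (\ref{eq:pe}), taken over one period of any nonconstant periodic orbit, is positive definite. \epf

\subsection{Random Faults}

Now let each node be struck at the times of an independent Poisson process of rate $\nu$. The values written remain adversarial. A knowledge leader would be struck after a mean time $1/\nu$, whatever the size of the network.

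\begin{corollary}\label{co:random}
With the assumptions, constants and initial conditions of Theorem~\ref{th:main}, let the faults be Poisson with $\nu\le\nu_0:=\rho/(3T+6)$. Then, with probability at least $1-(t+1)e^{-\nu_0n}$, conclusion (i) holds throughout $[0,t]$.
\end{corollary}

\pf By the Chernoff bound, an interval $(j,j+1]$ contains more than $3\nu_0n$ faults with probability at most $\exp((e-1)\nu_0n-3\nu_0n)\le e^{-\nu_0n}$. Suppose none of the intervals covering $(0,t]$ does, and discard the faults after $t$. Every window of length $T$ then contains at most $3\nu_0n(T+2)=\rho n$ faults, so Theorem~\ref{th:main} applies. \epf

An autonomous oscillator usually violates (A3) at its equilibria. Under random faults, excitation is needed only on the limit cycle.

\begin{corollary}\label{co:cycle}
Let $F$ be independent of $t$, and assume (\ref{eq:graph}), (A1) and (A2). Suppose that for some $a^0\in A$ the isolated node has an asymptotically stable limit cycle $\Gamma\subset\Omega$ on which $\int W^TW$, taken over one period, is positive definite. Fix $\rho$ and $\eta$ as in Theorem~\ref{th:main}. There are $\theta,\delta_0>0$, independent of $n$, such that the conclusion of Corollary~\ref{co:random} holds whenever $\delta\le\delta_0$, $a^*\in A_\delta$, $|a^*-a^0|\le\delta_0$, and all nodes start at one point of $\Gamma$ with $a_i=r_i=a^*$.
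\end{corollary}

The proof is in Appendix~\ref{ap:cycle}.

\section{Storage Capacity}\label{sec:capacity}

\subsection{A Bound for All Laws}

We now allow any law, including a centralized or time-varying one. All the variables of node $i$ range over a compact set $X_i\subset\R^d$ with nonempty interior. Put $X=X_1\times\dots\times X_n$ and $N=nd$. The network is $\dot z=G(z,t)$, where $G$ is piecewise continuous in $t$ and $\Lambda$-Lipschitz in $z$, and $X$ is forward invariant.

Let one fault occur at each of the times $T,2T,\dots$. Denote by $R_k(z)$ the compact set of all states that can be reached from the initial state $z$ just after the $k$th fault. Call a set $Z\subset X$ \emph{distinguishable} if $R_k(z)\cap R_k(z')=\emptyset$ for all $k$ and all distinct $z,z'\in Z$. Initial states whose different parameters are restored after every finite fault sequence of this kind form a distinguishable set, because two runs that meet have the same future.

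\begin{lemma}\label{le:vol}
For every $z\in X$, the set $R_N(z)$ has positive volume.
\end{lemma}

The proof is in Appendix~\ref{ap:vol}.

\begin{theorem}\label{th:upper}
Every distinguishable set is finite and has at most $\exp\big((n-1)N\Lambda T\big)$ elements.
\end{theorem}

\pf Let vol be Lebesgue measure, normalized so that ${\rm vol}\,X=1$. The flow map $\Phi_k$ from time $kT$ to time $(k+1)T$ satisfies
\begin{equation}\label{eq:bilip}
e^{-\Lambda T}|z-z'|\le|\Phi_k(z)-\Phi_k(z')|\le e^{\Lambda T}|z-z'| .
\end{equation}
Hence $S=\Phi_k(R_k(z))$ has ${\rm vol}\,S\ge e^{-N\Lambda T}\,{\rm vol}\,R_k(z)$.

Let $S_i$ be the set obtained from $S$ by overwriting node $i$ in all possible ways. It is contained in $R_{k+1}(z)$. The Loomis--Whitney inequality for product measures~\cite{lw,finner} states that $({\rm vol}\,S)^{n-1}\le\prod_i{\rm vol}\,S_i$. Thus $H_k=-\log{\rm vol}\,R_k(z)$ satisfies
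\[
H_{k+1}\le\frac{n-1}n\,(H_k+N\Lambda T).
\]
By Lemma~\ref{le:vol}, $H_N$ is finite, so $\limsup_kH_k\le(n-1)N\Lambda T$. For any finite subset $Z'$ of a distinguishable set, disjointness gives $\sum_{z\in Z'}{\rm vol}\,R_k(z)\le1$. Letting $k\to\infty$ yields $|Z'|\,e^{-(n-1)N\Lambda T}\le1$. \epf

\noindent{\it Remarks}:

$\bullet$ The bound also limits approximate storage. Suppose a law restores every parameter in a cube of side $b$ to within $\delta$ after each finite fault sequence of the above kind. The points of a grid of mesh $3\delta$ then give a distinguishable set, so $\delta\ge(b/3)\exp(-(n-1)N\Lambda T/p)$.

$\bullet$ It matters that the faults can move. If finitely many faults strike a fixed minority, every real $a^*\in[-1+2\sigma,1-2\sigma]^p$ can be restored in all the $a_i$. Freeze the records and take $\beta(t)=1/(1+t)$. By Lemma~\ref{le:D}, eventually $D\le C\beta$. For any $\varepsilon>0$, Lemma~\ref{le:mean} then shows that $|\bar a^l-a^{*l}|$ eventually decreases at rate at least $\beta/(2n)$ whenever it exceeds $\varepsilon$. Since $\int\beta=\infty$, all $a_i$ tend to $a^*$.

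\subsection{A Matching Law}

By Theorem~\ref{th:upper}, a fixed network with bounded dimension and Lipschitz constant needs a time of order $\log(1/\delta)$ between faults to retain $A_\delta$. If the nodes have a common clock, which faults do not affect, this time is also sufficient.

\begin{theorem}\label{th:clock}
Fix a network with $n\ge3$ satisfying (\ref{eq:graph}) and (A1)--(A3). For each $\delta\in(0,1]$ there is a local law, whose inputs at node $i$ are $x_i$, $e_i$ and $t$, with the following properties. Its compact state space and its Lipschitz bound do not depend on $\delta$. Let $T=C_n\log(2/\delta)$, where $C_n$ depends only on the data and $n$. Suppose all nodes initially store $a^*\in A_\delta$ and every interval $(t-T,t]$ contains fewer than $n/2$ faults. Then $Q(r_i)=a^*$ for a strict majority of the nodes at all times. If the total number of faults is finite, then $a_i\to a^*$ and $x_i-x_j\to0$ for all $i,j$.
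\end{theorem}

The grid $A_\delta$ has at least $c\,e^{pT/C_n}$ points, and the corresponding initial states are distinguishable. For this state space and Lipschitz bound, the largest number of bits that can be kept forever is therefore $\Theta(T)$ as $T\to\infty$.

\medskip
\pf Put $q=\lceil n/2\rceil-1$, $J=2q+3$ and $\varepsilon=\delta/16$. Each node has $J$ registers with values in $A$, initially equal to $a^*$. Its record $r_i$ is their coordinatewise median. As before, a register or record is good if it is within $\varepsilon$ of $a^*$ in the maximum norm.

Round $k\ge0$ is the interval $(2\ell k,2\ell(k+1)]$. Let $s$ be the time since the start of the current round. The nodes run (\ref{eq:law}) with
\[
h_i=\sat_\beta(r_i-a_i),\qquad\beta=\beta_0e^{-\omega s}.
\]
During the second half of round $k$, register number $k\bmod J$, denoted $g$, follows $\dot g=Q(a_i)-g$. Registers are constant otherwise. We set $T=2\ell J$ and choose $\beta_0\le1$, $\omega\le\kappa/4$ and $\ell$ below. The state space and the Lipschitz bound do not depend on these choices or on $\delta$.

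\emph{One round.} Consider a round without faults, throughout which at least $n-q$ records are good. Apply Lemma~\ref{le:D} from its start. For $s\ge s_0:=(4/\kappa)\log(1/\beta_0)$ we have $e^{-\kappa s}\le\beta^2$, and so $D\le C\beta$. Thus $|\tilde a_i|\le C'\beta$ for all $i$, where $C'=C\sqrt n$. Put
\[
y^l=|\bar a^l-a^{*l}|-\varepsilon-(C'+1)\beta .
\]
When $s\ge s_0$ and $y^l>0$, every node with a good record pulls coordinate $l$ toward $a^{*l}$ with full strength $\beta$. Since $n-2q\ge1$, Lemma~\ref{le:mean} gives
\[
\dot y^l\le-\beta/n+C\beta^2+(C'+1)\omega\beta\le-\beta/(2n),
\]
once $\beta_0$ and $\omega$ are small in terms of the data and $n$. Decreasing $\omega$ further, we ensure that
\[
\int_{s_0}^{s_0+1/\omega}\beta\,ds\ge\beta_0e^{-\omega s_0-1}/\omega\ge4n .
\]
As $y^l\le2$, it follows that $y^l\le0$ for $s\ge s_0+1/\omega$. For these $s$, every node has $|a_i-a^*|_\infty\le\varepsilon+(2C'+1)\beta$.

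Choose $\ell$ to be a constant multiple of $\log(2/\delta)$ such that
\[
\ell\ge s_0+1/\omega,\qquad(2C'+1)e^{-\omega\ell}\le3\varepsilon,\qquad2e^{-\ell}\le\varepsilon .
\]
Then $Q(a_i)=a^*$ for all $i$ during the second half of the round. At every node, the error of the active register is multiplied by $e^{-\ell}$, and that register ends the round good.

\emph{Induction.} Suppose this conclusion holds for all fault-free rounds before round $k$, and let $t$ lie in round $k$. The interval from $2\ell(k-J+1)$ to $t$, open on the left, has length at most $T$ and so contains at most $q$ faults. At least $n-q$ nodes are not struck in it. The $J-1$ inactive registers of such a node were last written in rounds $k-J+1,\dots,k-1$, where a negative index means that the register still equals $a^*$. At most $q$ of these rounds contain a fault. Hence at least $J-1-q>J/2$ registers are good, and so is their median. Thus at least $n-q$ records are good throughout round $k$, and the induction continues. This proves the majority claim.

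After the last fault, all registers converge to $a^*$ exponentially. By (\ref{eq:V}) and (\ref{eq:cross}), $\|h\|^2$ is integrable. Since $\beta\ge\beta_1:=\beta_0e^{-2\omega\ell}$, Barbalat's lemma applied to $\|\sat_{\beta_1}(r-a)\|^2$ gives $a_i\to a^*$. Lemma~\ref{le:D} then gives $D\to0$. \epf

\section{Concluding Remarks}\label{sec:end}

Under (A1)--(A3), an undirected network can retain a grid-valued parameter indefinitely without any reliable node, using only the signals that synchronize it. The limits are one half of the nodes per repair period and, for a fixed network with bounded dimension and Lipschitz constant, a number of bits proportional to that period. We do not claim that the exponent $3$ in Theorem~\ref{th:main} is optimal, and we have not determined whether a logarithmic repair period can be achieved uniformly in $n$ or without a clock. Directed graphs and nonlinear parameterizations are not covered by our constructions.

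\section{Appendices}

\subsection{Proof of Lemma~\ref{le:D}}\label{ap:D}

We follow the classical observability approach to persistent excitation~\cite{anderson}, keeping all constants independent of $n$. Let $V=\min_{a'\in A'}V_{a'}$. By (\ref{eq:graph}), $cD^2\le V\le CD^2$. Also $\sqrt V$ is $C$-Lipschitz in $z=(x,a)$ for the norm $\|\cdot\|$, being the distance to a set in a seminorm bounded by $C\|\cdot\|$.

\emph{Unperturbed motion.} Suppose first that $h=0$ and that there are no faults in $(t,t+\tau]$. Put
\[
Y^2=\int_t^{t+\tau}\big(\|\tilde x\|^2+\|B(a)\|^2\big)\,ds .
\]
Apply (\ref{eq:V}) with the $a'$ that is optimal at time $t$. This gives $V(s)\le V(t)$ on the interval, and $V(t+\tau)\le V(t)-cY^2$. We claim that $V(t)\le CY^2$.

Since $\|e\|\le\overline\lambda\|\tilde x\|$, equation (\ref{eq:law}) gives $\|a(s)-a(t)\|\le CY$ on the interval. Therefore
\[
\dot x_i(s)=F(\bar x(s),a_i(t),s)+\phi_i(s),\qquad\int_t^{t+\tau}\|\phi\|\le CY .
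\]
Let $\xi$ be the isolated solution in (A3) for the triple $(\bar x(t),\bar a(t),t)$. It stays in $\Omega$, by (A1) applied to identical nodes. Since $F$ is affine in $a$, averaging over $i$ and using Gronwall's inequality gives $|\bar x(s)-\xi(s)|\le CY$. Subtracting the average, and using that $\tilde a$ is bounded, we obtain
\begin{equation}\label{eq:obs}
\frac d{ds}\tilde x_i=W(\xi(s),s)\,\tilde a_i(t)+\psi_i(s),\qquad\int_t^{t+\tau}\|\psi\|\le CY .
\end{equation}
Let $E(s',s)=\int_{s'}^sW(\xi(u),u)\,du$. By (\ref{eq:obs}),
\[
\|E(s',s)\tilde a(t)\|\le\|\tilde x(s)\|+\|\tilde x(s')\|+CY .
\]
Squaring and integrating over $[t,t+\tau]^2$ gives $\iint\|E\tilde a(t)\|^2\le CY^2$.

For a unit vector $\zeta$, the function $W(\xi(u),u)\zeta$ is $C$-Lipschitz in $u$. By (\ref{eq:pe}), its norm is at least $\sqrt{\alpha/\tau}$ somewhere. Its component in a fixed direction is therefore at least $\frac12\sqrt{\alpha/\tau}$ on a subinterval of length $c$, and so $\iint|E\zeta|^2\ge c$. Applying this to each $\tilde a_i(t)$ gives $\|\tilde a(t)\|\le CY$.

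By (\ref{eq:obs}), $\tilde x$ now varies by at most $CY$ on the interval. The same holds for $B(a)$, since $B$ is Lipschitz. The definition of $Y$ then gives $\|\tilde x(t)\|+\|B(a(t))\|\le CY$. By convexity, $\dist(\bar a,A')\le\|B(a)\|/M$. The claim follows, and with it $V(t+\tau)\le(1-c)V(t)$.

\emph{General motion.} Compare the actual solution $z$ with the unperturbed solution $z^0$ that has the same value at time $t$. Each $|e_i|$ is at most $\overline\lambda\,{\rm diam}(\Omega)$, so the unperturbed vector field is $C$-Lipschitz for $\|\cdot\|$. Between faults,
\[
\frac d{ds}\|z-z^0\|^2\le C\|z-z^0\|^2+\|h\|^2,
\]
and each fault increases $\|z-z^0\|^2$ by at most $C/n$. Hence for $s\in[t,t+\tau]$,
\[
\|z(s)-z^0(s)\|^2\le C\Delta(s),\qquad\Delta(s)=\int_t^s\|h\|^2+\frac1n\,\#\{j:t<t_j\le s\}.
\]
The Lipschitz property of $\sqrt V$ and Young's inequality give, with a smaller $c$,
\[
V(s)\le2V(t)+C\Delta(s),\qquad V(t+\tau)\le(1-c)V(t)+C\Delta(t+\tau).
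\]
Iterating from $t_0$ proves the lemma. Inequality (\ref{eq:pe}) was used only at triples $(\bar x(s),\bar a(s),s)$ with $s$ strictly earlier than the time at which $D$ is estimated.

\emph{Rewiring.} If faults also rewire links, let $z^0$ use the graph present at time $t$. A fault changes the weights by at most $4\overline\lambda$ in total absolute value. The change of graph therefore alters $e(s)$ by a vector whose entries are bounded and have average norm at most $C\Delta(s)$. The squared norm $\|\cdot\|^2$ of this vector is at most $C\Delta(s)$. The change of graph also alters $V$ by at most $C\Delta(s)$. Both errors are absorbed in the last two displays. \epf

\subsection{Proof of Lemma~\ref{le:mean}}\label{ap:mean}

Average (\ref{eq:law}) over the nodes. Since $\sum_ie_i=0$,
\[
\Big|\frac1n\sum_iW(x_i,t)^Te_i\Big|=\Big|\frac1n\sum_i\big(W(x_i,t)-W(\bar x,t)\big)^Te_i\Big|\le C\|\tilde x\|^2 .
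\]
Suppose $\bar a^l>a^{*l}$, so that $\bar a^l>-1+2\sigma$. Then
\[
B^l(a_i)\le M\max(0,\,-1+\sigma-a_i^l)\le M\max(0,\,|\tilde a_i^l|-\sigma)\le\frac M{4\sigma}\,|\tilde a_i^l|^2 .
\]
The barrier thus contributes at most $CD^2$ to the derivative of $\bar a^l$. The case $\bar a^l<a^{*l}$ is symmetric. \epf

\subsection{Proof of Corollary~\ref{co:cycle}}\label{ap:cycle}

Let $\tau$ be the period. By compactness there are $\chi,\alpha>0$ such that (\ref{eq:pe}) holds on
\[
\mathcal E=\{(x,a)\in\Omega\times A:\ \dist(x,\Gamma)\le\chi,\ |a-a^0|\le\chi\}.
\]
Use these values of $\tau$ and $\alpha$ in the data. Work on the event used in Corollary~\ref{co:random}, on which each unit interval $(j,j+1]$ contains at most $3\nu_0n$ faults. By the observation in Appendix~\ref{ap:D}, Lemma~\ref{le:D} and Steps 1--4 of Theorem~\ref{th:main} are valid up to and including the first exit time of $(\bar x,\bar a)$ from $\mathcal E$. We show that no exit occurs.

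We have $D(0)=0$ and $\nu_0\le\mu\beta/18$. Lemma~\ref{le:D} therefore gives
\[
D^2\le C(\beta^2+\nu_0)\le C\theta\delta\beta .
\]
For small $\theta$, (\ref{eq:y}) gives $\dot y^l\le-\eta\beta$ whenever $y^l>0$. The jumps of $y^l$ total at most $6\nu_0\le\eta\beta$ per unit interval. Since $y^l(0)=0$,
\[
y^l\le\sup_{s\ge0}\big(6\nu_0(s+2)-\eta\beta s\big)=12\nu_0 .
\]
Consequently $|\bar a-a^0|\le C\delta_0$ and $D\le C\delta_0$. It follows that $\bar x$ obeys $\dot{\bar x}=F(\bar x,a^0)$ up to an error $C\delta_0$, with jumps totaling at most $C\delta_0$ per unit interval.

By asymptotic stability there are $\chi'\in(0,\chi/2)$ and $\tau'>0$ with the following property. Every isolated solution with parameter $a^0$ that starts within $\chi'$ of $\Gamma$ stays within $\chi/2$ of it, and is within $\chi'/2$ at time $\tau'$. For small $\delta_0$, Gronwall's inequality shows that over any interval of length at most $\tau'$, the mean $\bar x$ stays within $\chi'/2$ of the isolated solution with the same starting point. Induction over consecutive intervals gives $\dist(\bar x,\Gamma)\le3\chi/4$. For small $\delta_0$ we also have $|\bar a-a^0|\le\chi/2$. These bounds would hold at the first exit time too, which contradicts right-continuity. \epf

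\subsection{Proof of Lemma~\ref{le:vol}}\label{ap:vol}

We use Rademacher's theorem and the area formula~\cite{eg}. For $k=1,\dots,N$ we construct a Lipschitz map $g_k$ from an open subset of $\R^{kd}$ into $R_k(z)$, whose derivative has rank at least $k$ on a set of positive measure. For $k=1$, let $g_1(y)$ be $\Phi_0(z)$ with node $1$ overwritten by a point $y$ in the interior of $X_1$.

Given $g_k$ with $k<N$, put $g=\Phi_k\circ g_k$. Both maps are differentiable almost everywhere, and by (\ref{eq:bilip}) their derivatives have the same kernel wherever both exist. So the range $\mathcal R$ of the derivative of $g$ has dimension at least $k$ on a set of positive measure.

Let $\mathcal X_i\subset\R^N$ be the coordinate subspace of node $i$. At each point of that set, either $\mathcal R=\R^N$ or some $\mathcal X_i$ is not contained in $\mathcal R$. In both cases $\dim(\mathcal R+\mathcal X_i)\ge k+1$ for some $i$. Choose an index $i$ for which this holds on a set of positive measure. Define $g_{k+1}(w,y)$ as $g(w)$ with node $i$ overwritten by a point $y$ in the interior of $X_i$. Its derivative has range $\mathcal R+\mathcal X_i$, as required.

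Finally, $g_N$ has rank $N$ on a set of positive measure. Hence for some choice of $N$ of its variables, the Jacobian determinant in those variables is nonzero on a set of positive measure. By Fubini's theorem, this remains true after fixing the other variables at suitable values. By the area formula, the image of the resulting Lipschitz map has positive volume. This image lies in $R_N(z)$. \epf

\end{document}
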